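\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hTh}{\widehat{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\bf The Connectivity Threshold of Gradient Tracking\\ in Decentralized Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $m$ agents, each holding $n$ Gaussian linear measurements of an $s$-sparse vector in $\R^d$, is to solve the pooled constrained LASSO. Maros, Scutari, Sun and Cheng proved that projected gradient tracking (DGT) reaches statistical precision in $O(\kappa\log(1/\varepsilon))$ iterations if the connectivity parameter satisfies $\rho\lesssim m^{-8}\kappa^{-4}$, where $\kappa$ is the restricted condition number. We prove that $\rho\le m^{-1/2}$ suffices, which is the scaling seen in their experiments. More generally, for well-conditioned designs and $\rho$ bounded away from one, it suffices that $\rho^2\lesssim n/(s\log d)$, however large the network is. This condition is sharp up to a constant factor: above it there are gossip matrices for which no step size gives the centralized guarantee. We also show that a momentum form of DGT converges linearly to statistical precision on every connected network, without repeated gossip and even if $n=1$. With Chebyshev gossip it uses $O(\sqrt\kappa\log(1/\varepsilon))$ gradient computations, and the factor $\log m$ in earlier communication bounds is replaced by a quantity that depends on the local sample size and not on $m$. The main tool is a restricted smoothness inequality for the composition of the local designs with an arbitrary mixing matrix.
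\end{abstract}

\section{Introduction}

High-dimensional data are often collected at many sites, none of which has enough samples to fit a model alone. When there is no server, the sites (or agents) must combine their information by exchanging messages with their neighbors in a mesh network. The usual way to do so is to interleave local optimization steps with local averaging.

For smooth strongly convex problems, such methods converge linearly on any connected network. For high-dimensional estimation, the known dimension-free guarantees ask for much more: a single averaging step must shrink the disagreement among agents by a power of the network size. This is enforced by many rounds of gossip per iteration. We determine how much of this requirement is needed by gradient tracking, and we show how momentum removes it.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The standard basis vectors are $\be_j$, the all-ones vector is $\one$, and $J=\one\one^\top/m$. For $A\in\R^{m\times d}$ with rows $a_1,\dots,a_m$, let
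\[
\bar a=\frac1m\sum_i a_i,\qquad A_\perp=(I-J)A,\qquad \|A\|_{1,2}^2=\sum_i\|a_i\|_1^2 .
\]
The letters $c,C$ denote positive universal constants, whose values may change from line to line unless they carry a subscript.

\subsection{Sparse linear regression over mesh networks}
Each of $m\ge2$ agents observes $y_i=X_i\theta^*+\mathbf n_i$, where $X_i\in\R^{n\times d}$, the vector $\theta^*$ is $s$-sparse, and $\mathbf n_i$ is noise. Let $N=mn$, and let $X\in\R^{N\times d}$ stack the $X_i$. The target is a solution of
\begin{equation}\label{eq:lasso}
\hth\in\mathop{\rm argmin}_{\|\theta\|_1\le r}\ \cL(\theta),\qquad
\cL=\frac1m\sum_{i=1}^m\cL_i,\qquad \cL_i(\theta)=\frac1{2n}\|y_i-X_i\theta\|^2 .
\end{equation}
Agent $i$ stores row $i$ of every $m\times d$ matrix below. We let $\nabla(\Theta)$ be the matrix with rows $\nabla\cL_i(\theta_i)$, and $\Pi$ the row-wise Euclidean projection onto the $\ell_1$ ball of radius $r$. Communication is multiplication by a gossip matrix $W$, with connectivity parameter $\rho=\|W-J\|_2$.

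For parameters $\beta\in(0,1]$, $\gamma>0$ and $q\in(0,1)$, consider the iteration
\begin{subequations}\label{alg}
\begin{align}
\Theta^t&=W\big(\beta Z^t+(1-\beta)V^t\big),\label{alg:a}\\
G^t&=W\big(G^{t-1}+\nabla(\Theta^t)-\nabla(\Theta^{t-1})\big),\label{alg:b}\\
Z^{t+1}&=\Pi\big((1-q)WZ^t+q\,\Theta^t-(\gamma\beta)^{-1}G^t\big),\label{alg:c}\\
V^{t+1}&=(1-\beta)WV^t+\beta Z^{t+1}.\label{alg:d}
\end{align}
\end{subequations}
It starts from $Z^0=V^0=\one(\theta^0)^\top$ with $\|\theta^0\|_1\le r$, and $G^0=W\nabla(\Theta^0)$. An iteration costs one local gradient and two exchanges, one of $(Z^t,V^t)$ and one in \eqref{alg:b}. When $\beta=1$, the parameter $q$ cancels and
\[
\Theta^t=WZ^t,\qquad Z^{t+1}=\Pi(\Theta^t-\gamma^{-1}G^t).
\]
This is the DGT algorithm of Maros, Scutari, Sun and Cheng \cite{MSSC}, who write $\Theta^{t+1/2}$ for $Z^{t+1}$. We call the case $\beta<1$ \emph{momentum DGT}.

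\subsection{Major contributions}
Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, and set
\begin{equation}\label{eq:params}
\begin{gathered}
\mu=\tfrac12\sigma_{\min}(\Sigma),\qquad L=2\sigma_{\max}(\Sigma),\qquad \kappa=L/\mu,\qquad \zeta=\max_j\Sigma_{jj},\\
\alpha_N=\frac\zeta\mu\,\frac{s\log d}{N},\qquad \alpha_n=\frac\zeta\mu\,\frac{s\log d}{n}=m\,\alpha_N .
\end{gathered}
\end{equation}
As in the centralized theory, $\alpha_N$ is assumed to be below a small constant. Its local counterpart $\alpha_n$ may be large. The main theorem of \cite{MSSC} states that if $\rho\lesssim m^{-8}\kappa^{-4}$, then DGT converges at rate $1-\Theta(1/\kappa)$ up to a squared error $O(\alpha_N\|\hth-\theta^*\|^2)$. We prove the following.

\begin{description}
\item[(i) A weaker connectivity condition.] The same conclusion holds, up to universal constants, for $\rho\le m^{-1/2}$. To reach the statistical precision $\|\hth-\theta^*\|^2$ at this rate, it suffices that $\rho\le3/4$ and $\rho^2\alpha_n\le c$ (Corollary~\ref{cor:dgt}). The latter condition does not involve $m$.

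\item[(ii) A matching lower bound.] For $\Sigma=I$, $W=(1-\rho)J+\rho I$ and $\rho^2\alpha_n\ge C$, the solution is unstable under DGT for all $\gamma\le c\rho^2\alpha_n$, and no other $\gamma$ restores the centralized guarantee (Theorem~\ref{thm:lower}). In particular, the order $m^{-1/2}$ cannot be improved.

\item[(iii) Arbitrary networks and fewer communications.] Momentum DGT converges linearly to statistical precision for every $\rho<1$ and every $n\ge1$. With Chebyshev gossip on a base matrix of connectivity $\bar\rho$, it needs
\[
O\Big(\sqrt{\frac{\kappa}{1-\bar\rho}}\ \log\Big(2+\frac{\alpha_n}{\sqrt\kappa}\Big)\log\frac1\varepsilon\Big)
\]
communication rounds (Corollary~\ref{cor:mom}).

\item[(iv) Technical novelties.] We bound the local designs and the mixing matrix jointly (Lemma~\ref{lem:key}). Separate bounds lose a power of $m$, because a matrix that contracts $\|\cdot\|_F$ need not contract $\|\cdot\|_{1,2}$. We also measure the tracking error through increments of the regression residuals. These are absorbed by the curvature of the loss before restricted strong convexity is used, which avoids the powers of $\kappa$.
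\end{description}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
method & condition on $\rho$ & iterations$/\log(1/\varepsilon)$ & gossip factor\\\hline
DGT \cite{MSSC} & $\rho\lesssim m^{-8}\kappa^{-4}$ & $\kappa$ & $\log(m\kappa)$\\
accelerated method \cite{MSacc} & met by repeated gossip & $\sqrt\kappa$ & $\widetilde O(\log m)$\\
DGT, Cor.~\ref{cor:dgt} & $\rho\lesssim\min\{1,\alpha_n^{-1/2}\}$ & $\kappa$ & $\log(2+\alpha_n)$\\
momentum, Cor.~\ref{cor:mom}(b) & $\rho\lesssim\min\{1,\kappa^{1/4}\alpha_n^{-1/2}\}$ & $\sqrt\kappa$ & $\log(2+\alpha_n/\sqrt\kappa)$\\
momentum, Cor.~\ref{cor:mom}(a) & any $\rho<1$ & $\sqrt{\kappa(1+\chi)}+\chi\alpha_n$ & no repetition\\\hline
\end{tabular}
\caption{Cost of reaching statistical precision, with $\chi=\rho^2/(1-\rho)^3$. The number of rounds per iteration is the gossip factor times $(1-\bar\rho)^{-1}$, or times $(1-\bar\rho)^{-1/2}$ with Chebyshev gossip. For the finer accuracy $O(\alpha_N\|\hth-\theta^*\|^2)$, replace $\alpha_n$ by $m$.}
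\end{table}

\subsection{Related works}
\textbf{Distributed sparse regression over mesh networks.} The closest work is \cite{MSSC}. Its authors observe numerically that DGT degrades when $m$ grows at fixed $\rho$ but not when $\rho=O(m^{-1/2})$, and they suggest that their condition may be an artifact of the analysis. Maros and Scutari \cite{MSacc} obtain the accelerated iteration count $O(\sqrt\kappa\log(1/\varepsilon))$ with $\widetilde O(\log m/(1-\bar\rho))$ rounds per iteration. To our knowledge this is the best earlier guarantee for \eqref{eq:lasso}. Distributed gradient descent has a communication cost that grows with $d$ \cite{JiPen,JiATC}. The double-mixing method of \cite{MSdgd} avoids this at a cost comparable to that of \cite{MSSC}. Connectivity requirements also appear for implicit regularization \cite{WuSun} and for sparse quantile regression, where \cite{YSZ} assumes $\rho\lesssim(sm^2)^{-1}$.

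\smallskip\noindent
\textbf{Gradient tracking and acceleration.} Gradient tracking was developed in \cite{NEXT,NOS}, among other works. Scheme \eqref{alg} is a projected variant of the accelerated gradient tracking of Qu and Li \cite{QuLi} and Li and Lin \cite{LiLin}, with the projection placed as in \cite{AT}. From \cite{QuLi,LiLin} we also take the view of the network average as an inexact accelerated method. Those analyses need global strong convexity and smoothness. The square root of the spectral gap is the standard benefit of Chebyshev gossip \cite{Scaman}, already noted in \cite{MSSC}.

\smallskip\noindent
\textbf{First order methods and random designs in high dimension.} The framework of restricted strong convexity and smoothness (RSC/RSM) is that of \cite{ANW}. Two devices are borrowed from \cite{MSSC}: testing the tracking error only against approximately sparse directions, and summing the error dynamics with a finite $z$-transform. Lemma~\ref{lem:key} is related to restricted isometry bounds for block-diagonal matrices \cite{EYRW}, which are two-sided but carry extra logarithms. Its proof combines a dyadic decomposition familiar from random matrix theory (e.g.\ \cite{Latala}) with Nemirovski's use of the squared $\ell_p$ norm for $p\asymp\log d$ \cite{Nem}.

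\subsection{Paper organization}
Section~\ref{sec:main} states the assumptions and results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes. Two estimates for Gaussian matrices are proved in the appendices.

\section{Convergence Analysis}\label{sec:main}
We first give a deterministic theorem, then specialize it to Gaussian designs, and finally show that the resulting condition is sharp.

\subsection{Problem setup and main assumptions}
\begin{assumption}[Global RSC/RSM]\label{as:global}
There are $0<\mu\le L$ and $\tau\ge0$ such that
\[
\mu\|u\|^2-\tau\|u\|_1^2\le \|Xu\|^2/N\le L\|u\|^2+\tau\|u\|_1^2\qquad\text{for all }u\in\R^d .
\]
\end{assumption}

\begin{assumption}[Gossip matrix]\label{as:W}
The matrix $W\in\R^{m\times m}$ does not depend on the data, $W\one=W^\top\one=\one$, and $M=W-J$ satisfies $\rho=\|M\|_2<1$.
\end{assumption}

Every connected graph supports such a matrix. We require neither symmetry nor nonnegative entries, so $W$ may also be a Chebyshev polynomial of degree $K$ in a base matrix $\overline W$. One multiplication by $W$ then takes $K$ rounds. The network enters our bounds through
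\[
\chi=\frac{\rho^2}{(1-\rho)^3}.
\]
Let $\cX:\R^{m\times d}\to\R^N$ be the linear map $\cX A=(X_ia_i/\sqrt n)_{i=1}^m$, and let $\cX^\top$ be its adjoint.

\begin{assumption}[Mixed RSM]\label{as:mixed}
There are $\ell\ge L$ and $\tau_\ell\ge0$ such that, for all $k\ge1$, $Q\in\{M^k,(M^\top)^k\}$ and $A\in\R^{m\times d}$,
\[
\|\cX QA\|^2\le\rho^{2k}\big(\ell\,\|A_\perp\|_F^2+k\,\tau_\ell\,\|A\|_{1,2}^2\big).
\]
\end{assumption}

\begin{remark}
The local RSM condition of \cite{MSSC} reads $\|X_iu\|^2/n\le\ell\|u\|^2+\tau'\|u\|_1^2$. It implies Assumption~\ref{as:mixed} with $\tau_\ell=m\tau'$, because $\|QA\|_{1,2}\le\|Q\|_F\|A\|_{1,2}\le\sqrt m\,\rho^k\|A\|_{1,2}$. Proposition~\ref{prop:mixed} removes this factor $m$ for Gaussian designs.
\end{remark}

\subsection{Convergence under RSC/RSM}
Given $\beta$ and $\gamma$, we always take $q=\mu/(8\gamma\beta)$, and we define
\begin{equation}\label{eq:lambdaB}
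\lambda=1-\frac q2=1-\frac{\mu}{16\gamma\beta},\qquad
B=3\|\theta^0-\hth\|^2+\frac{6\,\cL(\theta^0)}{\gamma\beta^2}.
\end{equation}

\begin{theorem}\label{thm:det}
Let $\theta^*$ be $s$-sparse, let $r\le\|\theta^*\|_1$, and let Assumptions~\ref{as:global}--\ref{as:mixed} hold. Put $\bar\tau=16\tau+270\,\beta\chi\tau_\ell$, and suppose that
\begin{equation}\label{eq:cond}
\gamma\ge\max\{8L,\ 540\chi\ell,\ \mu/\beta^2\},\qquad 128\,s\bar\tau\le\mu .
\end{equation}
Then, for every solution $\hth$ of \eqref{eq:lasso} and all $t\ge0$, the iterates of \eqref{alg} satisfy
\[
\frac1m\sum_{i=1}^m\|z_i^t-\hth\|^2\le B\lambda^t+2048\,\frac{s\bar\tau}{\mu}\,\|\hth-\theta^*\|^2 .
\]
\end{theorem}

\noindent$\bullet$ \textbf{Interplay between optimization and communication.} The local tolerance $\tau_\ell$ appears only in the product $\beta\chi\tau_\ell$. A shortage of local samples can therefore be offset by better mixing or by a smaller $\beta$. We have not optimized the numerical constants.

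\subsection{Guarantees under random designs}
\begin{assumption}\label{as:gauss}
The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$, and $d\ge\max\{m,3\}$. The quantities $\mu,L,\kappa,\zeta,\alpha_N,\alpha_n$ are those in \eqref{eq:params}.
\end{assumption}
The inequality $d\ge m$ is automatic when $d\ge N$, and Remark~\ref{rem:md} covers the other case. Nothing is assumed about the noise.

\begin{theorem}\label{thm:main}
There are universal constants $c_0>0$ and $C_0\ge1$ with the following property. Under Assumptions~\ref{as:W} and \ref{as:gauss}, let $\theta^*$ be $s$-sparse, let $r\le\|\theta^*\|_1$, and suppose that
\begin{equation}\label{eq:condmain}
\alpha_N+\beta\chi\alpha_n\le c_0,\qquad \gamma\ge\max\{C_0L(1+\chi),\ \mu/\beta^2\}.
\end{equation}
Then, with probability at least $1-C_0e^{-c_0N}-3d^{-2}$, for all $t\ge0$,
\[
\frac1m\sum_{i=1}^m\|z_i^t-\hth\|^2\le B\Big(1-\frac{\mu}{16\gamma\beta}\Big)^t+C_0\,(\alpha_N+\beta\chi\alpha_n)\,\|\hth-\theta^*\|^2 .
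\]
\end{theorem}

The next two corollaries hold in the same setting and with the same probability. Their hypotheses replace \eqref{eq:condmain}.

\begin{corollary}[DGT]\label{cor:dgt}
Let $\beta=1$ and $\gamma=37C_0L$. If $\rho\le3/4$ and $\alpha_N+\rho^2\alpha_n\le c_0/64$, then
\[
\frac1m\sum_{i=1}^m\|\theta_i^t-\hth\|^2\le\frac1m\sum_{i=1}^m\|z_i^t-\hth\|^2\le B\Big(1-\frac c\kappa\Big)^t+C(1+m\rho^2)\,\alpha_N\|\hth-\theta^*\|^2 .
\]
In particular, if $\alpha_N\le c_0/128$ and $\rho\le m^{-1/2}$, the bound holds with residual $2C\alpha_N\|\hth-\theta^*\|^2$.
\end{corollary}

\begin{corollary}[Momentum DGT]\label{cor:mom}
Let $\alpha_N\le\eta\le c_0/2$, and choose
\[
\beta=\min\Big\{\frac1{\sqrt{\kappa(1+\chi)}},\ \frac{\eta}{\chi\alpha_n}\Big\},\qquad \gamma=\frac{C_0\mu}{\beta^2}.
\]
For $0<\varepsilon\le B/2$, consider the goal $\frac1m\sum_i\|z_i^t-\hth\|^2\le\varepsilon+2C_0\eta\|\hth-\theta^*\|^2$.
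\begin{enumerate}
\item[(a)] For every $\rho<1$, the goal is met after $O\big((\sqrt{\kappa(1+\chi)}+\chi\alpha_n/\eta)\log(B/\varepsilon)\big)$ iterations.
\item[(b)] Let $\overline W$ be a symmetric gossip matrix with $\bar\rho=\|\overline W-J\|_2\in(0,1)$. If $W$ is a suitable Chebyshev polynomial in $\overline W$, the goal is met after $O(\sqrt\kappa\log(B/\varepsilon))$ iterations and
\[
O\Big(\sqrt{\frac\kappa{1-\bar\rho}}\ \log\Big(2+\frac{\alpha_n}{\eta\sqrt\kappa}\Big)\log\frac B\varepsilon\Big)\quad\text{communication rounds.}
\]
\end{enumerate}
\end{corollary}

\noindent$\bullet$ \textbf{Comparison with \cite{MSSC}.} The last sentence of Corollary~\ref{cor:dgt} has the sample size condition, rate and residual of \cite{MSSC}, up to constants.\footnote{The residual in \cite{MSSC} is $\Delta_{\rm stat}$ divided by one minus the contraction factor, with $\Delta_{\rm stat}\lesssim(\zeta/L)(s\log d/N)\|\hth-\theta^*\|^2$. The divisor is of order $1/\kappa$ and is left inside a constant in their random-design statement. The prefactor $B$ of the linearly decaying term is defined differently there.} The condition $\rho\lesssim m^{-8}\kappa^{-4}$ has become $\rho\le m^{-1/2}$.

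\smallskip\noindent$\bullet$ \textbf{Scalability with the network size.} With $\eta$ a small constant, Corollary~\ref{cor:mom} reaches statistical precision at a cost with no explicit dependence on $m$. If $\alpha_n\lesssim\sqrt\kappa$, the cost is $O(\sqrt{\kappa/(1-\bar\rho)}\log(1/\varepsilon))$ rounds, the same expression as the optimal complexity for smooth strongly convex problems \cite{Scaman}. The choice $\eta=\alpha_N$ gives the residual of \cite{MSSC} with gossip factor $\log(2+m/\sqrt\kappa)$.

\subsection{Sharpness of the connectivity condition}
Consider the noiseless instance
\begin{equation}\label{eq:instance}
\Sigma=I,\qquad \theta^*=\be_1+\dots+\be_s,\qquad r=s,\qquad W=(1-\rho)J+\rho I,\quad 0<\rho\le\tfrac12 .
\end{equation}
This $W$ is symmetric and doubly stochastic, has positive entries, and satisfies $\|W-J\|_2=\rho$. Put $\Theta^*=\one(\theta^*)^\top$ and $\Gamma=\rho^2s\log d/n=\rho^2\alpha_n/2$.

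\begin{theorem}\label{thm:lower}
There are universal constants $c_1,C_1>0$ with the following property. In \eqref{eq:instance}, suppose that $C_1\le s\le\sqrt d$, $m\le d$, $N\ge C_1s\log d$ and $\Gamma\ge C_1$. With probability at least $1-3d^{-2}$, the unique solution of \eqref{eq:lasso} is $\theta^*$, and for every $\omega\in(0,1]$, DGT started at $\theta^0=\theta^*+\omega(\be_1-\be_2)$ satisfies:
\begin{enumerate}
\item[(a)] if $0<\gamma\le c_1\Gamma$, then $\|Z^t-\Theta^*\|_F\ge1$ for some $t$, however small $\omega$ is;
\item[(b)] for every $\gamma>0$,
$\ \sum_{t\ge0}\|Z^t-\Theta^*\|_F\ge\min\big\{1,\ c_1\sqrt\Gamma\,\|Z^0-\Theta^*\|_F\big\}$.
\end{enumerate}
\end{theorem}

On this instance, when $\Gamma$ and $\alpha_N$ are small, Corollary~\ref{cor:dgt} gives
\[
\|Z^t-\Theta^*\|_F\le K_0\,\lambda_0^t\,\|Z^0-\Theta^*\|_F\qquad\text{for all $t$ and all feasible }\theta^0,
\]
with universal $K_0$ and $\lambda_0<1$. Conversely, letting $\omega\to0$ in (b) shows that such a bound forces $K_0/(1-\lambda_0)\ge c_1\sqrt\Gamma$, whatever the step size. Hence $\rho\asymp\sqrt{n/(s\log d)}$ is the threshold for a guarantee that covers all gossip matrices with a given $\rho$. When $N\asymp s\log d$, the threshold is $\rho\asymp m^{-1/2}$.

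\section{Proof of Main Results}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}
Let $\hTh=\one\hth^\top$ and $E^t=Z^t-\hTh$. Define the residuals $R^t=\big((X_i\theta_i^t-y_i)/\sqrt n\big)_{i=1}^m$ for $t\ge0$, and $R^{-1}=0$. Then $\nabla(\Theta^t)=\cX^\top R^t$. Since $JW=J$ and $(I-J)W=M=M(I-J)$, unrolling \eqref{alg:b} gives
\begin{equation}\label{eq:G}
JG^t=J\cX^\top R^t,\qquad G^t_\perp=\sum_{k=0}^tM^{k+1}\cX^\top(R^{t-k}-R^{t-k-1}).
\end{equation}
Similarly, \eqref{alg:d} and $Z^0_\perp=V^0_\perp=0$ give $V^t_\perp=\beta\sum_{k=0}^t(1-\beta)^kM^kZ_\perp^{t-k}$. By \eqref{alg:a},
\begin{equation}\label{eq:Thperp}
\Theta^t_\perp=\beta\sum_{k=0}^t\pi_kM^{k+1}E^{t-k},\qquad \pi_0=2-\beta,\quad \pi_k=(1-\beta)^{k+1}\ \ (k\ge1).
\end{equation}
The averages obey
\begin{equation}\label{eq:avg}
\bar\theta^t=\beta\bar z^t+(1-\beta)\bar v^t,\qquad \bar v^{t+1}=\beta\bar z^{t+1}+(1-\beta)\bar v^t .
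\end{equation}
Every $z_i^t$ is feasible, and hence so are $\bar v^t$ and $\bar\theta^t$. The individual $\theta_i^t$ and $v_i^t$ need not be.

From here through Section~\ref{sec:pfdet} we assume the hypotheses of Theorem~\ref{thm:det}. Let $\theta$ be feasible. Since $\|\theta\|_1\le\|\theta^*\|_1$, the vector $\theta-\theta^*$ has at least half of its $\ell_1$ norm on the support of $\theta^*$. Thus $\|\theta-\theta^*\|_1\le2\sqrt s\|\theta-\theta^*\|$. Applying this to $\theta$ and to $\hth$, and using the triangle inequality, we obtain (cf.\ \cite{ANW})
\begin{equation}\label{eq:cone}
\|\theta-\hth\|_1^2\le\big(2\sqrt s\|\theta-\hth\|+\nu\big)^2\le8s\|\theta-\hth\|^2+2\nu^2,\qquad \nu=4\sqrt s\,\|\hth-\theta^*\|.
\end{equation}

We next record some consequences of \eqref{eq:cond}. From $\gamma\beta^2\ge\mu$ we get $q\le\beta/8$ and $q\le\frac18\sqrt{\mu/\gamma}$. Moreover $\gamma\ge4\mu(1+\chi)$, and $(1+\chi)(1-\rho)^2\ge(1-\rho)^2+\rho^2\ge\frac12$. Hence $q\le(1-\rho)/8$, $\lambda\ge15/16$, and
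\begin{equation}\label{eq:Omega}
\rho\sum_{k\ge0}\Big(\frac\rho\lambda\Big)^{k/2}\le\frac{2\rho}{\lambda-\rho}\le\frac{3\rho}{1-\rho}=:\Omega,\qquad \Omega^2=9\chi(1-\rho).
\end{equation}

\subsection{Analysis of the error dynamics}
We use the potential $\Phi_t=2f_t+\gamma\beta^2e_t$ and the following nonnegative sequences:
\begin{align*}
f_t&=m\big(\cL(\bar v^t)-\cL(\hth)\big), & e_t&=\|E^t\|_F^2, & e_t^\perp&=\|E^t_\perp\|_F^2,\\
a_t&=\|\cX(\Theta^t-JV^t)\|^2, & b_t&=\|\cX(JV^{t+1}-\Theta^t)\|^2, & h_t&=\|\cX(\Theta^t-\hTh)\|^2,\\
u_t&=\|J(Z^{t+1}-Z^t)\|_F^2, & x_t&=\|E^t\|_{1,2}^2, & \psi_t&=\ell e_t^\perp+\frac{\tau_\ell}{1-\rho}\,x_t .
\end{align*}
The consensus error and the tracking error are, respectively,
\[
p_t=\max\{\|\cX\Theta_\perp^t\|^2,\ \mu\|\Theta^t_\perp\|_F^2\},\qquad \delta_t=-\ip{G_\perp^t}{E^{t+1}}.
\]
We show that $\Phi_t$ contracts up to these two errors, and then bound both of them in terms of $\psi_t$.

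\subsubsection{Inexact descent}
\begin{proposition}\label{prop:descent}
For all $t\ge0$,
\begin{align}
\Phi_{t+1}&\le(1-q)\Phi_t-(1-\beta)a_t-\tfrac\beta2h_t-\tfrac{\gamma\beta^2}2\big((1-\rho)e_t^\perp+u_t\big)\notag\\
&\qquad+b_t+p_t+2\beta\delta_t+\tfrac\beta2m\tau\nu^2,\label{eq:descent}\\
b_t&\le2\beta^2Lu_t+4\beta^2\tau(x_t+x_{t+1})+2p_t.\label{eq:b}
\end{align}
\end{proposition}
\begin{proof}
The affine function $\mathcal A(\theta)=\sum_i\big(\cL_i(\theta_i^t)+\ip{\nabla\cL_i(\theta_i^t)}{\theta-\theta_i^t}\big)$ has gradient $m\bar g^t$, by \eqref{eq:G}. By \eqref{eq:avg},
\[
\mathcal A(\bar v^{t+1})=(1-\beta)\mathcal A(\bar v^t)+\beta\mathcal A(\hth)+\beta\ip{JG^t}{E^{t+1}}.
\]
The losses are quadratic, so $\mathcal A(\theta)=m\cL(\theta)-\frac12\|\cX(\one\theta^\top-\Theta^t)\|^2$. Substituting at the three points gives
\begin{equation}\label{eq:f}
2f_{t+1}=2(1-\beta)f_t-(1-\beta)a_t-\beta h_t+b_t+2\beta\ip{G^t}{E^{t+1}}+2\beta\delta_t .
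\end{equation}
The optimality condition of the projection \eqref{alg:c}, tested at $\hTh$, reads
\[
\ip{G^t}{E^{t+1}}\le\gamma\beta\,\ip{(1-q)WZ^t+q\Theta^t-Z^{t+1}}{E^{t+1}}.
\]
For any $Y$ we have $2\ip{Y-Z^{t+1}}{E^{t+1}}=\|Y-\hTh\|_F^2-\|Y-Z^{t+1}\|_F^2-e_{t+1}$. We apply this to $Y=WZ^t$ and $Y=\Theta^t$. Splitting into average and disagreement shows that $\|WZ^t-\hTh\|_F^2\le e_t-(1-\rho)e_t^\perp$ and $\|WZ^t-Z^{t+1}\|_F^2\ge u_t$. Since $\gamma\beta^2q=\beta\mu/8$,
\begin{equation}\label{eq:proj}
2\beta\ip{G^t}{E^{t+1}}\le\gamma\beta^2\Big((1-q)\big(e_t-(1-\rho)e_t^\perp-u_t\big)-e_{t+1}\Big)+\frac{\beta\mu}8\|\Theta^t-\hTh\|_F^2 .
\end{equation}
As $\bar\theta^t$ is feasible and $8s\tau\le\mu/2$, Assumption~\ref{as:global} and \eqref{eq:cone} yield
\[
\tfrac\mu2\|J\Theta^t-\hTh\|_F^2-2m\tau\nu^2\le\|\cX(J\Theta^t-\hTh)\|^2\le2h_t+2p_t .
\]
Therefore $\mu\|\Theta^t-\hTh\|_F^2\le4h_t+5p_t+4m\tau\nu^2$. Insert this into \eqref{eq:proj}, and the result into \eqref{eq:f}. Using $f_t\ge0$, $q\le\beta\le1$ and $1-q\ge\frac12$, we get \eqref{eq:descent}.

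By \eqref{eq:avg}, $JV^{t+1}-\Theta^t=\beta J(E^{t+1}-E^t)-\Theta^t_\perp$. Inequality \eqref{eq:b} now follows from the upper bound in Assumption~\ref{as:global} and from $\|JA\|_{1,2}\le\|A\|_{1,2}$.
\end{proof}

\subsubsection{Bounding the consensus and tracking errors}
Fix a horizon $T\ge1$. For a sequence $(w_t)$, write
\[
[w]=\sum_{t=0}^{T-1}\lambda^{-t}w_t,\qquad [w]_+=\sum_{t=0}^{T}\lambda^{-t}w_t .
\]
If $w_t\ge0$, then $\sum_{t<T}\lambda^{-t}w_{t+1}\le[w]_+$. For nonnegative sequences, Young's convolution inequality and \eqref{eq:Omega} give the implication
\begin{equation}\label{eq:young}
\sqrt{w'_t}\le\rho\sum_{k=0}^t\rho^{k/2}\sqrt{w_{t-k}}\ \ \text{for all }t\quad\Longrightarrow\quad[w']\le\Omega^2[w].
\end{equation}

\begin{proposition}\label{prop:track}
We have $[p]\le4\beta^2\Omega^2[\psi]_+$ and
\[
2\beta[\delta]\le\tfrac15m\cL(\theta^0)+(1-\beta)[a]+\tfrac\beta2[h]+[b]+10\beta^2\Omega^2[\psi]_+ .
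\]
\end{proposition}
\begin{proof}
For $k\ge0$ we have $(k+1)\rho^k\le\sum_{j=0}^k\rho^j\le(1-\rho)^{-1}$. Assumption~\ref{as:mixed} therefore gives
\begin{equation}\label{eq:mix}
\|\cX QE^t\|\le\rho\cdot\rho^{k/2}\sqrt{\psi_t}\qquad\text{for }Q\in\{M^{k+1},(M^\top)^{k+1}\}.
\end{equation}
The same bound holds for $\sqrt\mu\,\|QE^t\|_F$, because $\mu\le\ell$. By \eqref{eq:Thperp} and $0\le\pi_k\le2$, we get $\sqrt{p_t}\le2\beta\rho\sum_{k=0}^t\rho^{k/2}\sqrt{\psi_{t-k}}$. The first claim follows from \eqref{eq:young}.

Let $D_t=\|R^t-R^{t-1}\|^2$, so that $D_0=2m\cL(\theta^0)$. By \eqref{eq:G} and \eqref{eq:mix},
\[
\delta_t=-\sum_{k=0}^t\ip{R^{t-k}-R^{t-k-1}}{\cX(M^\top)^{k+1}E^{t+1}}\le\sqrt{\psi_{t+1}}\ \rho\sum_{k=0}^t\rho^{k/2}\sqrt{D_{t-k}} .
\]
The Cauchy--Schwarz inequality and \eqref{eq:young} yield
\[
2\beta[\delta]\le2\beta\Omega\sqrt{[D][\psi]_+}\le\tfrac1{10}[D]+10\beta^2\Omega^2[\psi]_+ .
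\]
For $t\ge1$ we have $D_t=\|\cX(\Theta^t-\Theta^{t-1})\|^2$. Passing through $JV^t$ gives $D_t\le2(a_t+b_{t-1})$, and passing through $\hTh$ gives $D_t\le2(h_t+h_{t-1})$. Averaging these with weights $1-\beta$ and $\beta$, and using $\lambda\ge15/16$, we obtain
\[
[D]\le D_0+2(1-\beta)[a]+3[b]+5\beta[h].
\]
This proves the second claim.
\end{proof}

\subsection{Linear convergence under RSC/RSM (Proof of Theorem~\ref{thm:det})}\label{sec:pfdet}
The case $t=0$ is trivial, so we prove the bound at $t=T\ge1$. Since $\lambda=1-q/2$,
\[
\sum_{t<T}\lambda^{-t}\big(\Phi_{t+1}-(1-q)\Phi_t\big)=(1-q)\lambda^{-T}\Phi_T+\tfrac q2[\Phi]_+-\lambda\Phi_0 .
\]
Sum \eqref{eq:descent} with weights $\lambda^{-t}$ and insert the bound on $2\beta[\delta]$. The terms $[a]$ and $[h]$ cancel. With $B'=\Phi_0+\frac15m\cL(\theta^0)$, what remains is
\begin{multline}\label{eq:sum}
(1-q)\lambda^{-T}\Phi_T+\tfrac q2[\Phi]_+\le B'+2[b]+[p]+10\beta^2\Omega^2[\psi]_+\\
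-\tfrac{\gamma\beta^2}2\big((1-\rho)[e^\perp]+[u]\big)+\tfrac\beta2m\tau\nu^2[1].
\end{multline}
By \eqref{eq:b}, the bound on $[p]$, and \eqref{eq:Omega},
\begin{align*}
2[b]+[p]+10\beta^2\Omega^2[\psi]_+&\le4\beta^2L[u]+16\beta^2\tau[x]_++30\beta^2\Omega^2[\psi]_+\\
&\le4\beta^2L[u]+270\beta^2\chi\ell(1-\rho)[e^\perp]_++\beta\bar\tau[x]_+ .
\end{align*}
Because $\gamma\ge8L$ and $\gamma\ge540\chi\ell$, the negative term in \eqref{eq:sum} absorbs the first two terms here, except for the last summand of $[e^\perp]_+$. That summand contributes at most $\frac{\gamma\beta^2}2\lambda^{-T}e_T\le\frac12\lambda^{-T}\Phi_T$. For the third term, \eqref{eq:cone} and $128s\bar\tau\le\mu$ give
\[
\beta\bar\tau x_t\le\tfrac{\beta\mu}{16}e_t+2\beta\bar\tau m\nu^2\le\tfrac q2\Phi_t+2\beta\bar\tau m\nu^2 .
\]
Finally, $q\le1/8$, $\tau\le\bar\tau$ and $[1]_+\le2\lambda^{-T}/q$. Hence \eqref{eq:sum} implies
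\[
\tfrac38\gamma\beta^2e_T\le\tfrac38\Phi_T\le\lambda^TB'+6\beta\bar\tau m\nu^2/q .
\]
Since $\cL\ge0$, we have $B'\le m\gamma\beta^2\|\theta^0-\hth\|^2+\frac{11}5m\cL(\theta^0)$. Dividing by $\frac38m\gamma\beta^2$ gives $e_T/m\le B\lambda^T+128\bar\tau\nu^2/\mu$. This is the claim, as $\nu^2=16s\|\hth-\theta^*\|^2$.\qed

\subsection{Linear convergence under random designs (Proof of Theorem~\ref{thm:main})}
Assumption~\ref{as:global} is supplied by a known result, which we state in the form used in \cite{ANW,MSSC}.

\begin{proposition}[\cite{RWY}]\label{prop:RWY}
Under Assumption~\ref{as:gauss}, with probability at least $1-Ce^{-cN}$, for all $u\in\R^d$,
\[
\tfrac12\|\Sigma^{1/2}u\|^2-C\zeta\frac{\log d}N\|u\|_1^2\le\frac{\|Xu\|^2}N\le2\|\Sigma^{1/2}u\|^2+C\zeta\frac{\log d}N\|u\|_1^2 .
\]
\end{proposition}

For Assumption~\ref{as:mixed} we need the next lemma, proved in Appendix~\ref{app:key}. Its $\ell_1$ term is evaluated at $A$, before mixing, and yet is multiplied only by the spectral norm of $Q$.

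\begin{lemma}\label{lem:key}
Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, with $d\ge3$. Fix $Q\in\R^{m\times m}$ and $u\ge1$. With probability at least $1-e^{-u}$, for all $A\in\R^{m\times d}$,
\[
\|\cX QA\|^2\le C\Big(1+\frac{u+\log m}n\Big)\|QA\Sigma^{1/2}\|_F^2+C\,\|Q\|_2^2\,\frac{\zeta\log d}n\,\|A\|_{1,2}^2 .
\]
\end{lemma}

\begin{proposition}\label{prop:mixed}
Under Assumptions~\ref{as:W} and \ref{as:gauss}, with probability at least $1-3d^{-2}$, Assumption~\ref{as:mixed} holds with $\ell=CL$ and $\tau_\ell=C\zeta\log d/n$.
\end{proposition}
\begin{proof}
For each $k\ge1$, apply Lemma~\ref{lem:key} to $Q=M^k$ and $Q=(M^\top)^k$, with $u=2k\log d$. The total failure probability is at most $2\sum_kd^{-2k}\le3d^{-2}$. We have $\|Q\|_2\le\rho^k$ and $QA=QA_\perp$, and the entries of $\Sigma$ are at most $\zeta$ in absolute value. So
\[
\|QA\Sigma^{1/2}\|_F^2\le\rho^{2k}\min\big\{L\|A_\perp\|_F^2,\ \zeta\|A\|_{1,2}^2\big\}.
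\]
In the lemma, use the first bound for the summand $1$, and the second for the summand $(u+\log m)/n\le3k\log d/n$.
\end{proof}

On the intersection of the events in Propositions~\ref{prop:RWY} and \ref{prop:mixed}, we have $\ell=CL$ and $s\bar\tau/\mu\le C(\alpha_N+\beta\chi\alpha_n)$. Thus \eqref{eq:condmain} implies \eqref{eq:cond}, and Theorem~\ref{thm:main} follows from Theorem~\ref{thm:det}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:dgt}]
For $\rho\le3/4$ we have $\chi\le64\rho^2\le36$, so \eqref{eq:condmain} holds. The first inequality follows from $\Theta^t-\hTh=WE^t$ and $\|W\|_2=1$. For the last assertion, note that $m^{-1/2}\le3/4$ and $\rho^2\alpha_n=m\rho^2\alpha_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
The chosen parameters satisfy \eqref{eq:condmain}, with $\alpha_N+\beta\chi\alpha_n\le2\eta$ and $\lambda=1-\beta/(16C_0)$. This proves (a).

For (b), take $W=T_K(\overline W/\bar\rho)/T_K(1/\bar\rho)$, where $T_K$ is the Chebyshev polynomial of degree $K$. Then $\rho\le1/T_K(1/\bar\rho)\le2e^{-K\sqrt{1-\bar\rho}}$. Hence some $K=O\big((1-\bar\rho)^{-1/2}\log(2+\alpha_n/(\eta\sqrt\kappa))\big)$ gives $\rho^2\le\frac14\min\{1,\eta\sqrt\kappa/\alpha_n\}$. In that case $\chi\le8\rho^2$, and the count in (a) is $O(\sqrt\kappa\log(B/\varepsilon))$. Each iteration takes $2K$ rounds.
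\end{proof}

\begin{remark}\label{rem:md}
If $m>d\ge3$, the proof of Proposition~\ref{prop:mixed} works with $\ell=CL(1+\log m/n)$. Theorem~\ref{thm:main} then holds with $\chi$ replaced by $\chi(1+\log m/n)$ in the condition on $\gamma$. For $\rho\le m^{-1/2}$ this quantity is bounded, so the last assertion of Corollary~\ref{cor:dgt} remains true with $\gamma$ a larger universal multiple of $L$.
\end{remark}

\subsection{Failure above the threshold (Proof of Theorem~\ref{thm:lower})}
The tangent cone of the feasible set at $\theta^*$ is
\[
\cT=\Big\{v\in\R^d:\ \sum_{j\le s}v_j+\sum_{j>s}|v_j|\le0\Big\}.
\]
It contains $\theta-\theta^*$ for every feasible $\theta$. Conversely, $\theta^*+v$ is feasible whenever $v\in\cT$ and $\|v\|_\infty\le1$. Let $\cT^m$ be the cone of matrices with all rows in $\cT$, and let $P$ be the Euclidean projection onto it. As for any closed convex cone,
\[
\phi(Y):=\|P(Y)\|_F=\max\{\ip YA:A\in\cT^m,\ \|A\|_F\le1\},\qquad \ip{Y}{P(Y)}=\phi(Y)^2 .
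\]
The following estimates are proved in Appendix~\ref{app:cone}.

\begin{lemma}\label{lem:cone}
There are universal $c_2,C_2>0$ such that, under the hypotheses of Theorem~\ref{thm:lower} with $C_1$ large enough, the following hold with probability at least $1-3d^{-2}$. Put $\Lambda=c_2\sqrt\Gamma$. For all $A\in\cT^m$ and $U\in\R^N$:
\begin{enumerate}
\item[(i)] $\frac12\|JA\|_F\le\|\cX JA\|\le2\|JA\|_F$;
\item[(ii)] $\rho\|\cX A\|\le C_2\sqrt\Gamma\,\|A\|_F$;
\item[(iii)] $\rho\,\phi(\cX^\top U)\ge\Lambda\|U\|$.
\end{enumerate}
\end{lemma}

We work on this event, with $C_1$ so large that $\Lambda\ge36$. By (i), $\theta^*$ is the unique solution. Thus $E^t=Z^t-\Theta^*$ and $R^t=\cX WE^t$. Also by (i), $R^0=\cX E^0\ne0$.

Suppose that $\|E^t\|_F<1$ for all $t$. Each projection performed by DGT then lands where the feasible set coincides locally with $\theta^*+\cT$. By convexity,
\begin{equation}\label{eq:conic}
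E^{t+1}=P(WE^t-\gamma^{-1}G^t).
\end{equation}
Both $E^0$ and $-E^0$ belong to $\cT^m$. Consequently, for every $Y$,
\begin{equation}\label{eq:lineal}
P(Y+E^0)=P(Y)+E^0,\qquad\ip{E^0}{P(Y)}=\ip{E^0}Y .
\end{equation}

\noindent$\bullet$ \textbf{Part (a).} Let $\gamma\le\Lambda^2/45$, and suppose for a contradiction that $\|E^t\|_F<1$ for all $t$. Put $F^t=E^t-E^0\in\cT^m$. Since $WE^0=E^0$, equations \eqref{eq:conic} and \eqref{eq:lineal} give
\[
F^{t+1}=P(WF^t-\gamma^{-1}G^t),\qquad R^t=R^0+\cX WF^t .
\]
The identity \eqref{eq:G} holds for every $\gamma$. With $M=\rho(I-J)$ it becomes
\[
G^t=\rho\,\cX^\top U^t+J\cX^\top(R^t-\rho U^t),\qquad U^t=R^t-(1-\rho)\sum_{k=1}^t\rho^{k-1}R^{t-k}.
\]
We prove by induction that
\begin{equation}\label{eq:ind}
\|R^t\|\ge4\|R^{t-1}\|\qquad\text{and}\qquad\|F^t\|_F\le(5/\Lambda)\|R^t\| .
\end{equation}
This holds at $t=0$, since $R^{-1}=0$ and $F^0=0$. Assume it holds up to $t$. Then $\|U^t-R^t\|\le\frac13\|R^t\|$, so $\|U^t\|\ge\frac23\|R^t\|>0$ and $\|R^t-\rho U^t\|\le2\|R^t\|$. Write $F^{t+1}=P(Y+Y')$, where
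\[
Y=-\rho\gamma^{-1}\cX^\top U^t,\qquad Y'=WF^t-\gamma^{-1}J\cX^\top(R^t-\rho U^t).
\]
By (iii), $\phi(Y)\ge\Lambda\|U^t\|/\gamma\ge2\Lambda\|R^t\|/(3\gamma)$. By (i) and the bounds on $\gamma$ and $\Lambda$, every $A\in\cT^m$ satisfies
\[
|\ip{Y'}A|\le\Big(\frac5\Lambda+\frac4\gamma\Big)\|R^t\|\,\|A\|_F\le\frac{2\Lambda}{9\gamma}\|R^t\|\,\|A\|_F\le\frac13\phi(Y)\|A\|_F .
\]
It follows that $\|F^{t+1}\|_F=\phi(Y+Y')\ge\frac23\phi(Y)$, and that
\[
\frac\rho\gamma\|U^t\|\,\|\cX F^{t+1}\|\ge\ip Y{F^{t+1}}=\|F^{t+1}\|_F^2-\ip{Y'}{F^{t+1}}\ge\frac13\phi(Y)\|F^{t+1}\|_F .
\]
Hence $\rho\|\cX F^{t+1}\|\ge\frac\Lambda3\|F^{t+1}\|_F$. Using $W=\rho I+(1-\rho)J$ and (i) again,
\[
\|\cX WF^{t+1}\|\ge\Big(\frac\Lambda3-2\Big)\|F^{t+1}\|_F\ge\frac\Lambda4\|F^{t+1}\|_F\ge\frac{\Lambda^2}{9\gamma}\|R^t\|\ge5\|R^t\| .
\]
Since $\|R^0\|\le\|R^t\|$, we conclude that
\[
\|R^{t+1}\|\ge\tfrac45\|\cX WF^{t+1}\|\ge\max\big\{4\|R^t\|,\ \tfrac\Lambda5\|F^{t+1}\|_F\big\}.
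\]
This completes the induction. By \eqref{eq:ind}, $\|R^t\|\to\infty$, which contradicts the boundedness of $E^t$.

\smallskip\noindent$\bullet$ \textbf{Part (b).} Suppose that $\sum_t\|E^t\|_F<1$. Then \eqref{eq:conic} holds, $E^t\to0$, and the proof of (a) shows that $\gamma>\Lambda^2/45$. By \eqref{eq:lineal}, \eqref{eq:G} and $JE^0=E^0$,
\[
\ip{E^0}{E^{t+1}}=\ip{E^0}{E^t}-\gamma^{-1}\ip{R^0}{R^t}.
\]
By (i) and (ii), $\|R^0\|\le2\|E^0\|_F$ and $\|R^t\|\le(2+C_2\sqrt\Gamma)\|E^t\|_F$. Summing over $t$ gives
\[
\|E^0\|_F^2=\frac1\gamma\sum_{t\ge0}\ip{R^0}{R^t}\le\frac{90\,(2+C_2\sqrt\Gamma)}{c_2^2\,\Gamma}\,\|E^0\|_F\sum_{t\ge0}\|E^t\|_F .
\]
Both parts follow for a small enough $c_1$.\qed

\section{Conclusion}\label{sec:concl}
The mixing that DGT needs in order to match the centralized rate is governed by the local sample size. For well-conditioned Gaussian designs, the threshold is $\rho^2\asymp n/(s\log d)$, which equals $1/m$ in order at the smallest admissible total sample size. Momentum removes the connectivity requirement altogether, at an explicit cost in iterations.

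Our lower bound concerns DGT, isotropic designs, and the worst gossip matrix with a given $\rho$. We have not shown that the dependence on $\zeta/\mu$ or on $1-\rho$ is optimal. It also remains open whether another algorithm can avoid the factor $\log(2+\alpha_n/\sqrt\kappa)$ in the communication cost.

\appendix
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We use two classical facts.
\begin{enumerate}
\item[(F1)] (Hypercontractivity \cite{Nelson}.) For $g\sim\mathcal N(0,1)$, $p\ge2$ and $a,b\in\R$, we have $(\E|a+bg|^p)^{2/p}\le a^2+(p-1)b^2$.
\item[(F2)] (\cite{Maurey}.) For a standard Gaussian vector $g$ and a closed set $\cK$, we have $\E\exp(\mathrm{dist}(g,\cK)^2/4)\le1/\mathbb P(g\in\cK)$.
\end{enumerate}
Write $X_j=\Xi_j\Sigma^{1/2}$, where the $\Xi_j$ are independent standard Gaussian $n\times d$ matrices. For $z=(z_1,\dots,z_m)\in\R^N$, let $Y(z)$ be the matrix with rows $\Xi_j^\top z_j$. Then
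\begin{equation}\label{eq:dual}
\sqrt n\,\ip z{\cX QA}=\ip{Y(z)}{QA\Sigma^{1/2}}.
\end{equation}
Set $p=2\log d\ge2$ and $S=ep\,\zeta\|Q\|_2^2$, and define the convex function
\[
\Psi(Y)=\sum_{k=1}^m\big\|\text{row $k$ of }Q^\top Y\Sigma^{1/2}\big\|_p^2,\qquad Y\in\R^{m\times d}.
\]
For each $z$ in a net, we will split $Y(z)$ into a part with small $\Psi$ and a part with small Frobenius norm.

\smallskip\noindent\textbf{1) Adding one block of rows.} Let $x\in\R^d$, and let $\xi$ be a centered Gaussian vector whose coordinates have variance at most $v$. Jensen's inequality, (F1), and the triangle inequality in $\ell_{p/2}$ give
\begin{equation}\label{eq:smooth}
\E\|x+\xi\|_p^2\le\Big(\sum_{a=1}^d(x_a^2+pv)^{p/2}\Big)^{2/p}\le\|x\|_p^2+pv\,d^{2/p}=\|x\|_p^2+epv .
\end{equation}
Fix a matrix $Y$, a set $\mathcal I\subset\{1,\dots,m\}$ and numbers $t_j\ge0$. Put $\sigma^2=\sum_{j\in\mathcal I}t_j^2$ and $\Delta=\sum_{j\in\mathcal I}t_j\be_jg_j^\top$, where the $g_j\sim\mathcal N(0,I_d)$ are independent. Row $k$ of $Q^\top\Delta\Sigma^{1/2}$ has covariance $(\sum_{j\in\mathcal I}Q_{jk}^2t_j^2)\Sigma$, and $\sum_kQ_{jk}^2\le\|Q\|_2^2$. So \eqref{eq:smooth} gives $\E\Psi(Y+\Delta)\le\Psi(Y)+S\sigma^2$.

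By convexity, the variable $\Psi(Y+\Delta)-\Psi(Y)-\ip{\nabla\Psi(Y)}\Delta$ is nonnegative. Its mean is at most $S\sigma^2$, so it exceeds $4S\sigma^2$ with probability at most $1/4$. The linear term is symmetric, so it is positive with probability at most $1/2$. Therefore the closed convex set
\begin{equation}\label{eq:K}
\cK=\Big\{(g_j)_{j\in\mathcal I}:\ \Psi\Big(Y+\sum_{j\in\mathcal I}t_j\be_jg_j^\top\Big)\le\Psi(Y)+4S\sigma^2\Big\}
\end{equation}
has Gaussian measure at least $1/4$. By (F2), $\mathbb P(\mathrm{dist}(g,\cK)^2>y)\le4e^{-y/4}$ for all $y>0$.

\smallskip\noindent\textbf{2) A construction along words.} Let $\mathcal S$ be a $\frac14$-net of the unit sphere of $\R^n$, consisting of at most $9^n$ unit vectors. A \emph{letter} is a triple $(j,t,\xi)$ with $j\in\{1,\dots,m\}$, $t\in\{0,\frac1{4m},\frac2{4m},\dots,1\}$ and $\xi\in\mathcal S$. There are at most $e^H$ letters, where $H=n\log9+\log(5m^2)$. A \emph{word} is a sequence of letters $(j_i,t_i,\xi_i)_{i=1}^m$ with distinct $j_i$. For a fixed word, the vectors $g_i=\Xi_{j_i}^\top\xi_i$ are independent standard Gaussians.

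Split the positions into blocks $I_l=\{i\le m:2^l\le i<2^{l+1}\}$, for $l=0,\dots,\lfloor\log_2m\rfloor$. We define vectors $g_i'$ block by block. Given $g_i'$ for $i<2^l$, let $\cK_l$ be the set \eqref{eq:K} formed from $Y=\sum_{i<2^l}t_i\be_{j_i}(g_i')^\top$ and from the rows $j_i$ and weights $t_i$ with $i\in I_l$. Let $(g_i')_{i\in I_l}$ be the Euclidean projection of $(g_i)_{i\in I_l}$ onto $\cK_l$, and put $d_l^2=\sum_{i\in I_l}\|g_i-g_i'\|^2$.

The set $\cK_l$ depends on the data only through $(g_i)_{i<2^l}$, so step 1 applies conditionally on these vectors. Moreover, $d_l$ depends on the word only through its first $\min\{m,2^{l+1}-1\}$ letters. A union bound over $l$ and over these prefixes shows that
\begin{equation}\label{eq:dl}
d_l^2\le2^{l+3}(H+u+2)\qquad\text{for all words and all }l,
\end{equation}
except with probability at most $\sum_{l\ge0}e^{2^{l+1}H}\cdot4e^{-2^{l+1}(H+u+2)}\le e^{-u}$.

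\smallskip\noindent\textbf{3) Conclusion.} Assume \eqref{eq:dl}. Take $A$ with $\cX QA\ne0$, and let $z=\cX QA/\|\cX QA\|$. Round each $\|z_j\|$ down to the grid, and replace the direction of $z_j$ by a nearest point of $\mathcal S$ (any point, if $z_j=0$). The resulting vector $z'$ satisfies $\|z'\|\le1$ and $\|z-z'\|\le\frac{\sqrt m}{4m}+\frac14\le\frac12$. Hence $\|\cX QA\|\le2\ip{z'}{\cX QA}$.

Listing the blocks of $z'$ in order of decreasing norm gives a word with $z'_{j_i}=t_i\xi_i$, $t_1\ge\dots\ge t_m$ and $\sum_it_i^2\le1$. For this word, $Y(z')=\sum_it_i\be_{j_i}g_i^\top$. Let $Y'=\sum_it_i\be_{j_i}(g_i')^\top$. Summing the inequalities that define the sets $\cK_l$ gives $\Psi(Y')\le4S$. Since the $t_i$ are nonincreasing, $\sum_l2^lt_{2^l}^2\le2\sum_it_i^2\le2$. By \eqref{eq:dl},
\[
\|Y(z')-Y'\|_F^2\le\sum_lt_{2^l}^2d_l^2\le16(H+u+2).
\]
Now use \eqref{eq:dual}, H\"older's inequality in each row with $\|\cdot\|_\infty\le\|\cdot\|_p$, and the Cauchy--Schwarz inequality:
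\begin{align*}
\tfrac{\sqrt n}2\|\cX QA\|&\le\ip{Y(z')-Y'}{QA\Sigma^{1/2}}+\ip{Q^\top Y'\Sigma^{1/2}}A\\
&\le4\sqrt{H+u+2}\ \|QA\Sigma^{1/2}\|_F+2\sqrt S\,\|A\|_{1,2}.
\end{align*}
Squaring proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}
Every $v\in\cT$ satisfies $\|v\|_1\le2\sqrt s\|v\|$, and $\cT$ is convex. So (i) follows from Proposition~\ref{prop:RWY} and $N\ge C_1s\log d$, with failure probability at most $d^{-2}$. Part (ii) follows from Lemma~\ref{lem:key} with $Q=I$ and $u=2\log d$, because $m\le d$ and $s\log d/n\ge\Gamma\ge1$.

For (iii) we use Gordon's min--max inequality \cite{Gordon} together with Gaussian concentration, in the following form. Let $\mathcal U\subset\R^d$ be a finite set of unit vectors, and let $w=\E\max_{v\in\mathcal U}\ip gv$ for $g\sim\mathcal N(0,I_d)$. Then a standard Gaussian $n\times d$ matrix $X_i$ satisfies
\[
\mathbb P\Big(\min_{\|\xi\|=1}\max_{v\in\mathcal U}\xi^\top X_iv\le w-\sqrt n-y\Big)\le e^{-y^2/2}\qquad(y>0).
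\]
Choose $s$ disjoint subsets of $\{s+1,\dots,d\}$, each of size $\lfloor(d-s)/s\rfloor\ge d^{1/4}$. Let $\mathcal U$ consist of the vectors $(\be_{k_1}+\dots+\be_{k_s}-\theta^*)/\sqrt{2s}$, where $k_l$ ranges over the $l$-th subset. These are unit vectors in $\cT$. The maximum splits over the subsets, so $w\ge c\sqrt{s\log d}$.

Since $n\le s\log d/\Gamma$, we have $\sqrt n\le w/4$ when $C_1$ is large. Take $y=w/4$ and a union bound over the agents. The failure probability is at most $me^{-cs\log d}\le d^{-2}$, because $m\le d$ and $s\ge C_1$. Outside this event, for all $i$ and all $\xi\in\R^n$, the projection of $X_i^\top\xi$ onto $\cT$ has norm at least $\frac w2\|\xi\|$. Summing the squares over $i$ gives $\phi(\cX^\top U)\ge c_2\sqrt{s\log d/n}\,\|U\|$, which is (iii).\qed

\end{document}
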